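\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rexp}{\R_{\exp}}
\DeclareMathOperator{\vol}{vol}

\title{Lifted Probabilistic Inference with an Infinite Population:\\
Two Logical Variables Are Tame, Three Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference handles the unnamed individuals of a relational model
together. One might expect it to become easier when there are
infinitely many of them, since branches of exponentially small weight
can then be discarded. We ask whether this is so for the models on
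which lifted search is efficient at every finite population size. It
is so when the search never has to count. Otherwise the answer depends
on the number of logical variables in a parfactor. We prove two main
results: (1) With two logical variables, the probability of a query
need not converge, but up to constant factors it is a function of the
population size that is definable in the real exponential field. It
therefore tends to~$0$, tends to~$1$, or stays away from both, and
under Schanuel's conjecture we can decide which. (2) With three logical
variables, it is undecidable whether the probability tends to~$0$, and
undecidable whether it converges. This holds even for Boolean
parametrized random variables with at most one argument and strictly
positive tables, where inference is polynomial in the population size.
\end{abstract}

\section{Introduction}

Lifted inference for parfactor models began with \citet{Poole03}, and
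was extended with counting by \citet{Braz05} and \citet{Milch08}.
\citet{PBK11} lifted recursive conditioning and obtained two bounds.
When the grounding keeps falling apart into identical components, their
search needs only powers, and its cost is polynomial in the logarithm
of the population size. When the parametrized random variables have at
most one argument, it branches on counts, and its cost is polynomial in
the population size. In a footnote they remark that an infinite
population is the simpler case, because $p^\infty=0$ for $p<1$ permits
more pruning. We read inference with an infinite population as finding
the limit of the finite answers, and ask whether the remark holds for
their two classes.

Such limits are well studied in other settings. When all the worlds
satisfying a first-order theory are equally likely, limiting
probabilities can be computed if the theory is unary, and the basic
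questions about them are undecidable otherwise \citep{GHK96a,GHK96b}.
There are convergence laws for directed models \citep[see
e.g.,][]{Jaeger98}, and conditions under which the population size does
not matter at all \citep{JS18}. The infinite Markov logic of
\citet{SD07} requires each random variable to have finitely many
neighbours, which excludes the models that need counting. For those
models the closest work treats particular families. \citet{Poole14}
analyse the extrapolation of several simple models. \citet{Koponen25}
describes the asymptotics of quantifier-free Markov logic with a single
unary predicate, and \citet{TK26} study limit laws for a model of
coloured digraphs. We know of no earlier limit law that covers every
two-variable model, and of no earlier undecidability result for these
limits in unary models.

We show that the remark is right for the first class and fails for the
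second as badly as it could. The boundary lies between two and three
logical variables per parfactor (Theorems~\ref{two} and~\ref{three}).
It is not hard to get undecidability with five logical variables, by
letting the model search for a solution of a Diophantine system. With
three, the model has no evident way to penalize a wrong solution, and
we make the population size do the searching instead.

Each general argument below is preceded by a small model that shows
what the argument has to overcome.

\section{Background}

There is one \textbf{population}, of size $n$. A fixed finite number of
its individuals are named by constants, and the rest are
\textbf{unnamed}. A \textbf{parametrized random variable (PRV)} is a
functor with a finite range, applied to logical variables and
constants. A \textbf{parfactor} $\tuple{C,V,\phi}$ consists of
inequality constraints $C$, a set $V$ of PRVs, and a table $\phi$ of
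non-negative rationals. It contributes one ground factor for each
substitution of individuals for its logical variables that satisfies
$C$.

A \textbf{model} is a finite set of parfactors. It is a
\textbf{$d$-variable model} if no parfactor has more than $d$ logical
variables, and it is \textbf{unary} if no PRV has more than one
argument. A \textbf{world} assigns values to the random variables that
occur in the ground factors, and its weight is the product of those
factors. Observations are parfactors with no logical variables and with
$0/1$ tables.

A \textbf{query} $Q$ is a Boolean combination of assignments to
finitely many of these random variables, whose arguments we take to be
named. Let $Z_n$ be the total weight of all worlds and $Z_n(Q)$ that of
the worlds satisfying $Q$, and let $P_n(Q)=Z_n(Q)/Z_n$. Note that
$Z_n(Q)$ is the total weight in the model with $Q$ observed. We say that
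$Q$ \textbf{vanishes} if $P_n(Q)\to0$. We write $f\asymp g$ if there is
a $c>0$ with $cg(n)\le f(n)\le g(n)/c$ for all large $n$. Throughout,
$\log$ is to base~$2$ and $\N$ includes~$0$.

\subsection{Lifted Search}

The algorithm of \citet{PBK11} computes $Z_n$ by three kinds of step,
together with caching. It branches on a PRV without logical variables
and adds the results. It solves disconnected parts separately and
multiplies; when the parts are copies of one another, it solves one and
raises the result to a power, which is a polynomial in $n$. Finally, it
can use \textbf{counting branching} on a PRV $F(x)$. This makes one
branch, with multiplicity $\binom nk$, for each number $k$ of
individuals for which $F$ is true.

\subsection{Results from Logic and Number Theory}\label{facts}

A function is \textbf{definable} if its graph is defined by a
first-order formula in $\Rexp=(\R,+,\cdot,<,\exp)$. Logarithms of
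positive rationals are definable constants. We use four known results.
\begin{itemize}
\item $\Rexp$ is o-minimal \citep{Wilkie96}. Hence a definable function
  of one real variable is eventually monotone \citep{Dries98}.
\item The first-order theory of $\Rexp$ is decidable if Schanuel's
  conjecture holds \citep{MW96}. The conjecture says that if
  $z_1,\dots,z_k\in\mathbb C$ are linearly independent over
  $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$
  has transcendence degree at least $k$.
\item It is undecidable whether a finite list of integer polynomials of
  degree at most two has a common zero in $\N^m$ \citep{Mat93}.
\item If $1,\alpha_0,\dots,\alpha_m$ are linearly independent over
  $\mathbb Q$, then the points $(n\alpha_0,\dots,n\alpha_m)$ are
  equidistributed modulo~$1$ \citep{Weyl16}.
\end{itemize}

\section{Lifted Search with an Infinite Population}

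We begin with the searches that only take powers, then see what changes
when they count, and then treat two and three logical variables in turn.

\subsection{Disconnected Grounding}

\begin{example}
For the parfactors $\tuple{\{\},\{Q,F(x)\},\phi_1}$ and
$\tuple{\{\},\{F(x),R(x,y)\},\phi_2}$, search returns
\[
Z_n=\sum_q\Bigl(\sum_f\phi_1(q,f)\Bigl(\sum_r\phi_2(f,r)\Bigr)^n\Bigr)^n .
\]
Suppose the tables are positive, and the innermost sum is $3$ when $f$
is true and $2$ when $f$ is false. Pruning the second branch causes a
relative error of $O((2/3)^n)$, which is still negligible after taking
the $n$th power. So $P_n(Q)$ tends to $0$, $1/2$ or $1$, according to
how $\phi_1(True,True)$ compares with $\phi_1(False,True)$.
\end{example}

The same reasoning applies to every search without counting branching.
For large $n$, such a search returns a \textbf{power expression}. This
is a fixed expression built from non-negative rationals by sums,
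products, and powers whose exponents are polynomials in $n$ that take
positive integer values for large $n$.

\begin{proposition}\label{power}
If $Z_n>0$ and $Z_n(Q)$ are given by power expressions, then $P_n(Q)$
converges exponentially fast to a rational number, which can be
computed from the expressions.
\end{proposition}

\begin{proof}
By induction, each expression is either zero for all large $n$, or
equals
\[
b_0\,b_1^{\binom n1}\cdots b_d^{\binom nd}\,\bigl(1+O(\sigma^n)\bigr)
\]
for computable positive rationals $b_j$ and some $\sigma<1$. Products
clearly preserve this form. So does raising to the power $e(n)$: the
integer-valued polynomial $e(n)\binom nj$ is an integer combination of
the $\binom ni$, and the error is absorbed by increasing $\sigma$. For
a sum, compare the two vectors $(b_d,\dots,b_1)$ lexicographically. If
they are equal, add the two values of $b_0$. If not, the term with the
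smaller vector is exponentially smaller and is pruned. The same
comparison shows that $P_n(Q)$ tends either to $0$ or to the ratio of
the values of $b_0$ for $Z_n(Q)$ and $Z_n$.
\end{proof}

\subsection{Counting}

Counting branching creates a number of branches that grows with $n$,
and their weights can be programmed. Take Boolean PRVs
$F_1(x),\dots,F_t(x)$, and let the \textbf{count} $k_j$ be the number of
individuals for which $F_j$ is true. Take also some Boolean PRVs without
arguments. An \textbf{energy} gives, for each assignment to the latter,
a polynomial $E(n,k_1,\dots,k_t)$ whose coefficients are logarithms of
positive rationals. Integer coefficients are thus allowed.

\begin{lemma}\label{energy}
From an energy of degree at most $d$, where $d\ge1$, we can construct a
unary $d$-variable model with positive tables, in which the worlds with
a given assignment and given counts have total weight
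$2^{E}\prod_j\binom n{k_j}$.
\end{lemma}

\begin{proof}
Use one unconstrained parfactor for each assignment and monomial. For
$(\log b)\,k_ik_jk_l$, it contains the PRVs without arguments and
$F_i(x),F_j(y),F_l(z)$. Its table is $b$ if the assignment holds and all
three are true, and is $1$ otherwise. Its ground factors then multiply
to $b^{k_ik_jk_l}$ under that assignment. Other degrees are similar. For
a factor $n$ in the monomial, include a PRV with a new logical variable
and let the table ignore it. Tables of ones make every PRV occur.
\end{proof}

\begin{example}\label{parity}
Take one count $k$, with energy $-4(2k-n)^2$ if $Q$ is true and
$-4(2k-n-1)^2$ if it is false. The ratio
$\binom nk/\binom n{\lfloor n/2\rfloor}$ is at most $1$, and tends to
$1$ when $2k-n$ is bounded. Let $A$ and $B$ be the sums of $16^{-j^2}$
over the even and the odd integers $j$. Then $P_n(Q)$ tends to
$A/(A+B)\approx8/9$ for even $n$, and to $B/(A+B)\approx1/9$ for odd
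$n$. So with two logical variables there may be no limit.
\end{example}

\begin{example}\label{slow}
Take energy $-n$ if $Q$ is true and $-k^2$ if it is false. Then
$Z_n(Q)=1$, while $Z_n(\neg Q)=\sum_k\binom nk2^{-k^2}$ is governed by
$k\approx\frac12\log n$. This gives $P_n(Q)=2^{-(1/4+o(1))\log^2n}$. The
query vanishes, but more slowly than $p^n$ for every $p<1$.
\end{example}

\subsection{Two Logical Variables}

These examples show that we can expect neither convergence nor
exponential rates. What remains true is that all oscillation is confined
to a bounded factor. The next result allows PRVs with any number of
arguments, constants, observations, and zeros in the tables.

\begin{theorem}\label{two}
For a two-variable model, either $Z_n=0$ for all large $n$ or $Z_n>0$
for all large $n$. In the second case, for each query $Q$ there is a
definable function $h$ with $P_n(Q)\asymp h(n)$, and exactly one of the
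following holds:
\begin{enumerate}
\item[(a)] $P_n(Q)\to0$;
\item[(b)] $P_n(Q)\to1$;
\item[(c)] for some $\varepsilon>0$, we have
  $\varepsilon\le P_n(Q)\le1-\varepsilon$ for all large $n$.
\end{enumerate}
A formula for $h$, and the case that holds, can be computed with an
oracle for the theory of $\Rexp$. In particular, they can be computed if
Schanuel's conjecture is true.
\end{theorem}

The proof prunes the branches on which the logarithm of the weight is
not concave, and estimates what is left by the volume of a convex set.

\paragraph{Reducing to counts.}
We first recall the standard decomposition for two logical variables
\citep{VdB11,Beame15}. Let $N\ge2$ be the number of unnamed individuals.
Each ground factor involves at most two of them. Branch on the finitely
many random variables that involve none. Call the assignment to the
random variables that involve just one given unnamed individual its
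\textbf{cell}, and number the cells $1,\dots,q$. The factors involving
only that individual multiply to a number $\omega_i$ that depends on its
cell $i$. The random variables involving a given pair occur only in the
factors for that pair. Summing them out leaves a number
$\rho_{ij}=\rho_{ji}$ that depends on the two cells. So $Z_n$ is a fixed
non-negative combination of finitely many sums $\sum_kW(k)$, taken over
the $k\in\N^q$ with $\sum_ik_i=N$, where
\[
W(k)=\frac{N!}{\prod_ik_i!}\,\prod_i\omega_i^{k_i}\rho_{ii}^{\binom{k_i}2}
\prod_{i<j}\rho_{ij}^{k_ik_j}
\]
and $0^0=1$. All the constants are computable non-negative rationals. We
estimate one such sum.

\paragraph{Pruning.}
Call a set $S$ of cells \textbf{positive} if $\rho_{ij}>0$ for all
$i,j\in S$. For such a set, let
$B(v)=\sum_{i,j\in S}v_iv_j\ln\rho_{ij}$. Call $S$ \textbf{concave} if
it is positive and $B(v)\le0$ for every $v\in\R^S$ with $\sum_iv_i=0$.
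For each positive set $S$ that is not concave, fix an integer vector
$v^S$, supported on $S$, with sum zero and
$e^{B(v^S)}\ge2\cdot4^{q+2}$. It exists because rational vectors are
dense in the hyperplane and $B$ is homogeneous. Fix an integer $K\ge2$
with $K\ge2\|v^S\|_2^2$ for all of these vectors, and let
$S(k)=\{i:k_i\ge K\}$.

Suppose $W(k)>0$. Then $S=S(k)$ is positive. If we hold the counts
outside $S$ fixed and vary the others, then
\begin{equation}\label{form}
W(k)=N!\;e^{g(k)}\Big/\prod_{i\in S}k_i!\,,
\end{equation}
where $g$ is a polynomial in $(k_i)_{i\in S}$ of degree at most two,
with quadratic part $B/2$. Its coefficients are definable and do not
depend on $N$.

\begin{lemma}\label{prune}
The vectors $k$ for which $S(k)$ is concave carry at least half of
$\sum_kW(k)$.
\end{lemma}

\begin{proof}
Suppose $W(k)>0$ and $S=S(k)$ is not concave, and put $v=v^S$. Both
$k+v$ and $k-v$ are count vectors. By \eqref{form},
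\[
\frac{W(k+v)\,W(k-v)}{W(k)^2}
=e^{B(v)}\prod_{i\in S}\prod_{j=1}^{|v_i|}\Bigl(1-\frac{|v_i|}{k_i+j}\Bigr)
\ge e^{B(v)}\Bigl(1-\frac{\|v\|_2^2}{K}\Bigr)\ge4^{q+2}.
\]
So one of $k\pm v$ has weight at least $2^{q+2}W(k)$, and we charge $k$
to it. A vector is charged at most $2^{q+1}$ times, once for each set
and sign. Hence the weights of all such $k$ add up to at most half of
the total.
\end{proof}

\paragraph{Summing a concave branch.}
We cannot simply replace the remaining sum by an integral, because the
weight may fall exponentially within one step of the boundary. Nor need
the integral be definable. We use a thickened level set instead. For
real $L\ge0$, let
$\Delta_L=\{y\in\R^d:0\le y_1\le\dots\le y_d\le L\}$. For a continuous
concave function $f$ on $\Delta_L$, define
\begin{align*}
\mu&=\max_{\Delta_L}f, &
U_t&=\{y\in\Delta_L:f(y)\ge\mu-t\},\\
U&=U_1+[-1,1]^d, &
\delta&=\max_{z_0,\dots,z_d\in U}|\det(z_1-z_0,\dots,z_d-z_0)|.
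\end{align*}
When $d=0$ we take $\delta=1$.

\begin{lemma}\label{sum}
If $L$ is an integer and $f(y)+\lambda\|y\|_2^2$ is convex, where
$\lambda\ge0$, then $\sum_{y\in\Delta_L\cap\mathbb Z^d}e^{f(y)}$ lies
between two positive multiples of $e^\mu\delta$. The multipliers depend
only on $d$ and $\lambda$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. The set $U$ is compact and convex, with
non-empty interior. Let $z_0,\dots,z_d$ attain $\delta$. Their simplex
lies in $U$. By Cramer's rule and maximality, every point of $U$ is
$z_0+\sum_ic_i(z_i-z_0)$ with all $|c_i|\le1$. Thus
$\delta/d!\le\vol U\le2^d\delta$, and it suffices to compare the sum
with $e^\mu\vol U$.

For the upper bound, let $f(y^*)=\mu$. For $t\ge1$, concavity gives
$U_t\subseteq y^*+t(U_1-y^*)$. The unit cubes centred at the lattice
points of $U_t$ therefore lie in $y^*+t(U-y^*)$, so there are at most
$t^d\vol U$ such points. The sum is then at most
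$e^\mu\vol U\sum_{t=1}^\infty t^de^{1-t}$.

For the lower bound, take $y\in U_1$. Choose $\xi$ uniformly from
$[0,1)$, and round $y$ to the lattice point $Y$ with
$Y_i=\lfloor y_i+\xi\rfloor$. Then $Y\in\Delta_L$, $\mathbb EY=y$ and
$|Y_i-y_i|<1$. Jensen's inequality for $f+\lambda\|\cdot\|_2^2$ gives
\[
\mathbb Ef(Y)\ge f(y)-\lambda\,\mathbb E\|Y-y\|_2^2\ge\mu-1-\lambda d .
\]
So some lattice point of $U_{1+\lambda d}$ is within $1$ of $y$ in every
coordinate. The cubes of side $4$ centred at the lattice points of
$U_{1+\lambda d}$ thus cover $U$, and there are at least $4^{-d}\vol U$
such points. Each contributes at least $e^{\mu-1-\lambda d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Divide the count vectors into finitely many classes, according to the
set $S=S(k)$ and the values of the counts outside $S$. For large $N$ the
set $S$ is non-empty. Whether $W(k)$ is zero depends only on the numbers
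$\min(k_i,2)$, and so only on the class. By Lemma~\ref{prune}, we lose
at most a factor of two by keeping only the classes on which $W>0$ and
$S$ is concave.

Fix such a class, with $S=\{i_0,\dots,i_d\}$, and let
$L=N-K|S|-\sum_{i\notin S}k_i$. Put $y_0=0$ and $y_{d+1}=L$. The
equations $k_{i_j}=K+y_{j+1}-y_j$ identify the class with the lattice
points of $\Delta_L$. Let $\psi(t)=(t+\frac12)\ln t-t$. By Stirling's
formula, $t!/e^{\psi(t)}$ is bounded above and below by positive
constants for $t\ge1$. By \eqref{form}, $W(k)$ is therefore within a
constant factor of $e^{\psi(N)+f(y)}$, where
\[
f(y)=g(k)-\sum_{i\in S}\psi(k_i).
\]
For $t\ge1$ we have $0\le\psi''(t)=1/t-1/(2t^2)\le1$. Since $S$ is
concave, $f$ is concave on $\Delta_L$, and its Hessian is bounded
independently of $L$. Lemma~\ref{sum} shows that the total weight of the
class is $\asymp e^{\psi(N)+\mu(L)}\delta(L)$. The definitions of
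$\mu(L)$ and $\delta(L)$ are first-order formulas in $\Rexp$, with $L$
as a real variable.

Adding over the classes and the initial branches gives a definable
function $z$ with $Z_n\asymp z(n)$. It is a finite, possibly empty, sum
of eventually positive functions, which proves the first claim. The same
construction with $Q$ observed gives $z_Q$, and we take $h=z_Q/z$. As
$h$ is eventually monotone, it has a limit in $[0,\infty]$. If that
limit is $0$ then $Q$ vanishes, and otherwise $\liminf P_n(Q)>0$.
Applying this to both $Q$ and $\neg Q$ gives the three cases.

The construction needs the oracle only to test which sets are concave.
The vectors $v^S$ can then be found by enumeration, since $e^{B(v)}$ is
rational for integer $v$. Finally, the statement that $h$ tends to $0$
is a sentence of $\Rexp$.
\end{proof}

Some input from transcendence theory is to be expected here.

\begin{example}
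Take rationals $1<b_1<b_2$ and $b_3>1$. Use the energy
$2nk\log b_1-k^2\log b_2$ if $Q$ is true, and $n^2\log b_3+cn$ if it is
false. Completing the square shows that $Z_n(Q)$ is
$2^{n^2(\log b_1)^2/\log b_2}$ times a number between $1/b_2$ and $2^n$.
Also $Z_n(\neg Q)=b_3^{n^2}2^{(c+1)n}$. With $c=1$, the query vanishes
exactly when $(\log b_1)^2\le\log b_2\log b_3$. With $c=-2$, it vanishes
exactly when this inequality is strict. So any procedure for the
two-variable case also decides whether $(\log b_1)^2=\log b_2\log b_3$,
an equation of the kind addressed by the four exponentials conjecture.
\end{example}

\subsection{Three Logical Variables}

Let $p_1,\dots,p_J$ be integer polynomials of degree at most two in
$u=(u_1,\dots,u_m)$. A \textbf{solution} is a common zero in $\N^m$.
Using counts as Diophantine unknowns is a familiar device \citep[see
e.g.,][]{IR95}, and with enough logical variables it works directly.

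\begin{example}\label{five}
Let the $u_i$ be counts, with energy $(m+1)n-(m+2)n\sum_jp_j(u)^2$ if
$Q$ is true and $0$ if it is false. Then $Z_n(\neg Q)=2^{mn}$. If there
is a solution, then $Z_n(Q)\ge2^{(m+1)n}$ for large $n$. If there is
none, then $Z_n(Q)\le2^{(m-1)n}$. So with five logical variables, the
limit can be guaranteed to exist and to be $0$ or $1$, and it is
undecidable which.
\end{example}

With three logical variables we cannot square $p_j$. We can still
\emph{check} a given $u$, by letting the branch $\neg Q$ choose a
violated equation and a sign, and rewarding it in proportion to
$\pm p_j(u)$. Left to itself, however, the model would then move $u$
away from every solution. So we pin $u$ to a value that is read from the
fractional parts of multiples of $n$, and let the growing population run
through all candidates. \citet{HS22} also use density properties of
incommensurable logarithms to extract arbitrary finite data, in a
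different setting. Here the extraction has to be done by a single cubic
energy, in the presence of the binomial coefficients.

\begin{theorem}\label{three}
From $p_1,\dots,p_J$ we can construct a unary three-variable model and
a PRV $Q$ without arguments, with the following properties. All PRVs
are Boolean, all table entries are positive, and there are no constants
or constraints.
\begin{itemize}
\item If there is no solution, then $P_n(Q)\to0$.
\item If there is a solution, then $P_n(Q)\to1$ along one set of
  population sizes of positive density, and $P_n(Q)\to0$ along another.
\end{itemize}
Consequently, for such models it is undecidable whether $Q$ vanishes,
whether $P_n(Q)$ converges, and whether the averages
$\frac1n\sum_{i\le n}P_i(Q)$ tend to~$0$.
\end{theorem}

\paragraph{The model.}
By adding an unknown that is required to be zero, we may assume that not
every $u$ is a solution. By adding negations and repeating, we may
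assume that the list consists of pairs $p,-p$ and that $J$ is a power of
two. Let $I$ range over $\{1,\dots,J\}$, encoded by Boolean PRVs without
arguments.

Let $\alpha_0,\dots,\alpha_m$ be the fractional parts of the logarithms
of the first $m+1$ odd primes. Each is the logarithm of a rational. By
unique factorization, $1,\alpha_0,\dots,\alpha_m$ are linearly
independent over $\mathbb Q$. The counts, each with its own PRV, are
\[
s_0,\dots,s_m,\qquad a,\qquad r_0,\dots,r_m,\qquad u_1,\dots,u_m,\qquad w .
\]
Write $\theta_i=s_i-\alpha_in$, so that $|\theta_i|\le n$. Let $T=w$ if
$Q$ is true, and $T=2w\,p_I(u)$ if it is false. Let $M=8(m+2)$. Let $M'$
be an integer that exceeds the sum of the absolute values of the
coefficients of $T$, for every value of $Q$ and $I$. The energy is
$E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=-Mn\sum_{i=0}^m\theta_i^2+M(3na-a^3), &
E_2&=\sum_{i=0}^m\bigl(3\theta_ia\,r_i-r_i^3\bigr),\\
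E_3&=\sum_{i=1}^m\bigl(2r_iu_i-r_0u_i^2\bigr), &
E_4&=T-M'\Bigl(w^3+\sum_{i=1}^mu_i^3\Bigr).
\end{align*}
This is a cubic polynomial. Apart from the terms $-M\alpha_i^2n^3$, its
coefficients are integers or integer multiples of the $\alpha_i$. Those
terms are the same in every world, so omitting them changes no
probability, and Lemma~\ref{energy} then gives the model.

For the population sizes that we use, each part of the energy is too
weak to disturb the one before it. The first makes $s_i$ the integer
nearest to $\alpha_in$, and makes $a\approx\sqrt n$. The second
magnifies the rounding errors into counts $r_i\approx\sqrt{\theta_ia}$.
The third makes $u_i$ the integer nearest to
$r_i/r_0\approx\sqrt{\theta_i/\theta_0}$. The fourth checks $u$.

\begin{lemma}\label{decode}
For every $u^*\in\N^m$ there is a set of population sizes of positive
density along which $P_n(u=u^*)\to1$.
\end{lemma}

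\begin{proof}
Let $s_i^*=\lceil\alpha_in\rceil$ and $\theta_i^*=s_i^*-\alpha_in$.
Consider the $n$ for which
\begin{equation}\label{window}
\varepsilon<\theta_0^*<2\varepsilon,\qquad
u_i^*+\tfrac18<\sqrt{\theta_i^*/\theta_0^*}<u_i^*+\tfrac14
\quad(1\le i\le m).
\end{equation}
Here $\varepsilon>0$ is fixed, and small enough that these conditions
force every $\theta_i^*$ below $\frac14$. By equidistribution, these $n$
have positive density. From now on $n$ is large and satisfies
\eqref{window}. Implied constants may depend on the model, $u^*$ and
$\varepsilon$. Write $\ell=\log n$.

A \textbf{state} gives the values of $Q$, $I$ and all the counts. Let
$H$ be the logarithm of its total weight, that is, the energy plus
$\log\binom nk$ for each count $k$. Call a state \textbf{heavy} if its
$H$ is within $\ell^2$ of the maximum. There are polynomially many
states, so the probability of the heavy ones tends to $1$. We show that
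every heavy state has $u=u^*$.

We use $0\le\log\binom nk\le\min(n,k\ell)$, and $bt-t^3\le b^{3/2}$ for
$b,t\ge0$. For $\beta,t\ge0$ we also use
\[
3\beta^2t-t^3=2\beta^3-D_\beta(t),\qquad\text{where }
D_\beta(t)=(t-\beta)^2(t+2\beta).
\]
Note that $D_\beta(\lfloor\beta\rfloor)\le3\beta$, that
$D_\beta(t)\ge2\beta(t-\beta)^2$, and that $D_\beta(t)\ge t^3/4$ when
$t\ge2\beta$.

\emph{Bounds on the weaker parts.} Every monomial of $T$ has degree $1$,
$2$ or $3$, so on $\N^{m+1}$ it is at most $w^3+\sum_iu_i^3$. The choice
of $M'$ thus gives $E_4\le-w^3-\sum_iu_i^3$. Let $H_4$ be $E_4$ plus the
binomial terms of $w$ and $u$. Let $H_3$ be $E_3+H_4$ plus the binomial
terms of $r$. Maximizing over $w$ and $u$ gives
\begin{align}
H_4&\le(m+1)\ell^{3/2},\label{h4}\\
H_3&\le\ell^{3/2}+\sum_{i=1}^m(2r_i+\ell)^{3/2}+\ell\sum_{i=0}^mr_i
   =O\Bigl(\ell^3+\sum_{i=0}^mr_i^{3/2}\Bigr).\label{h3}
\end{align}
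The last bound is at most $\frac12\sum_ir_i^3+O(\ell^3)$. Since
$3bt-t^3/2\le3b^{3/2}$ for $b,t\ge0$, we get
\begin{equation}\label{h2}
E_2+H_3\le3\sum_{i=0}^m(|\theta_i|a)^{3/2}+O(\ell^3).
\end{equation}
The rest of $H$ consists of $E_1$ and the binomial terms of $s$ and $a$.
Those terms add up to between $0$ and $(m+2)n$.

\emph{Step 1: $s=s^*$ and $a=\sqrt n+O(n^{1/4})$.} Compare a heavy state
with one that has $s=s^*$, $a=\lfloor\sqrt n\rfloor$, and all other
counts zero. By \eqref{h2}, the heavy state satisfies
\begin{equation}\label{top}
Mn\sum_i(\theta_i^2-\theta_i^{*2})+MD_{\sqrt n}(a)
\le3\sum_i(|\theta_i|a)^{3/2}+(m+2)n+o(n).
\end{equation}
Suppose that $a\ge2\sqrt n$. Then $D_{\sqrt n}(a)\ge a^3/4$, and
\[
3(|\theta_i|a)^{3/2}\le\tfrac32(|\theta_i|^3+a^3)\le\tfrac32(n\theta_i^2+a^3).
\]
As $M>\frac32$ and $M/4>\frac32(m+1)+1$, inequality \eqref{top} gives
$a^3=O(n)$, a contradiction. So $a<2\sqrt n$, and
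$3(|\theta_i|a)^{3/2}\le9n^{3/4}(1+\theta_i^2)$. Now \eqref{top} becomes
\[
(M-o(1))\,n\sum_i(\theta_i^2-\theta_i^{*2})+MD_{\sqrt n}(a)\le(m+2+o(1))\,n .
\]
Each $\theta_i^2-\theta_i^{*2}$ is non-negative, and is at least
$1-2\theta_i^*\ge\frac12$ if $s_i\ne s_i^*$. Since $M/2>m+2$, we must
have $s=s^*$. Also $2\sqrt n\,(a-\sqrt n)^2\le D_{\sqrt n}(a)=O(n)$.

\emph{Step 2: $r_i=\beta_i+O(n^{1/16})$, where
$\beta_i=\sqrt{\theta_i^*a}$.} By Step~1 and \eqref{window}, each
$\beta_i$ is of order $n^{1/4}$, and
$E_2=\sum_i(2\beta_i^3-D_{\beta_i}(r_i))$. Compare the heavy state with
one that has the same $s$ and $a$, has $r_i=\lfloor\beta_i\rfloor$, and
has $u=0$ and $w=0$. That state has $H_3\ge0$, so \eqref{h3} gives
\[
\sum_iD_{\beta_i}(r_i)=O\Bigl(n^{1/4}+\sum_ir_i^{3/2}\Bigr).
\]
If the largest $r_i$ were at least $2\max_j\beta_j$, the left side would
be at least a quarter of its cube, which is impossible for large $n$. So
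all $r_i$ are $O(n^{1/4})$, and the right side is $O(n^{3/8})$. Hence
$2\beta_i(r_i-\beta_i)^2=O(n^{3/8})$, as claimed.

\emph{Step 3: $u=u^*$.} By Step~2 and \eqref{window}, $r_0$ is of order
$n^{1/4}$, and $|r_i/r_0-u_i^*|\le\frac13$ for $1\le i\le m$. Write
\[
E_3=\sum_{i=1}^m\frac{r_i^2}{r_0}-r_0\sum_{i=1}^m\Bigl(u_i-\frac{r_i}{r_0}\Bigr)^2 .
\]
If $u\ne u^*$, replacing $u$ by $u^*$ increases $E_3$ by at least
$r_0(\frac49-\frac19)=r_0/3$. Replace $w$ by $0$ as well. The new value
of $H_4$ is at least $-M'\sum_iu_i^{*3}$, so by \eqref{h4}, $H_4$
decreases by at most $O(\ell^{3/2})$. No other part of $H$ changes. Thus
$H$ increases by more than $\ell^2$, and the state was not heavy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
Only $T$ depends on $Q$ and $I$. Summing $2^T$ over them gives
\[
G(w,u)=J\,2^w+\sum_{j=1}^J2^{2w\,p_j(u)} .
\]
This is non-decreasing in $w$, because the polynomials come in pairs
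$p,-p$. Given all the other counts, the probability of $w$ is
proportional to $\binom nw2^{-M'w^3}G(w,u)$. So, for each fixed $t$,
\[
P_n(w=t)\le\frac{t+1}{n-t}\,2^{M'(t+1)^3}\,P_n(w=t+1)=O(1/n).
\]
Thus $w\to\infty$ in probability, along all population sizes.

Given the counts, $Q$ has probability $J2^w/G(w,u)$. If $u$ is a
solution, this equals $2^w/(2^w+1)$. If it is not, then $p_j(u)\ge1$ for
some $j$, and the probability is at most $J2^{-w}$. It follows that
\[
P_n(Q)-P_n(u\text{ is a solution})\to0 .
\]
If there is no solution, $Q$ therefore vanishes. If there is one, apply
Lemma~\ref{decode} once with $u^*$ a solution and once with $u^*$ a
non-solution. Each of the three properties in the last sentence of the
theorem thus holds exactly when there is no solution, and this is
undecidable (Section~\ref{facts}).
\end{proof}

The models that have a solution satisfy none of (a), (b) and (c) of
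Theorem~\ref{two}. So that law, which does not depend on any conjecture,
also stops at exactly two logical variables.

\section{Conclusion}

We asked whether an infinite population makes lifted search simpler. It
does when the search only takes powers: pruning is then enough, and the
limit is a computable rational. When the search counts, we have an
answer in two cases:
\begin{itemize}
\item With two logical variables per parfactor, a query may have no
  limit, but its probability has a definable order of magnitude. Whether
  it vanishes is decidable, provided the theory of $\Rexp$ is.
\item With three, whether a query vanishes and whether its probability
  converges are both undecidable. This is so within the class of unary
  models, which lifted search solves in polynomial time at every finite
  size.
\end{itemize}

Some questions remain open. Theorem~\ref{two} determines the probability
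only up to constant factors, and we have not shown how to decide
convergence in its case~(c). The proof of Theorem~\ref{three} relies on
oscillation, and on table entries whose logarithms are incommensurable.
Example~\ref{five} needs neither, but uses five logical variables. We do
not know whether three suffice when all table entries are powers of two,
or when the limit is promised to exist.

\end{document}
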